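# On Output Consensus of Networked Nonlinear Negative Imaginary Systems: A Short Proof and a Sharp Cycle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery-based control of transmission grids has been analyzed using a consensus theorem of Chen, Shi, Petersen and Ratnam. The theorem concerns networks with output strictly negative imaginary (OSNI) plants at the nodes and negative imaginary (NI) controllers on the edges. We show that, as printed, it is false on every connected graph that contains a cycle, so it cannot be proved at full strength. We give a short proof of local output consensus under its hypotheses and one further condition: every cycle carries a static or OSNI controller. This condition cannot be waived for any cycle. The same argument proves the other consensus theorem and both single-loop stability theorems of that paper, with no added hypothesis. Its local consensus conclusions for lossless power networks also hold, provided that the equilibrium angle differences are smaller than $\pi/2$ in magnitude.

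**Keywords:** nonlinear negative imaginary systems, output consensus, invariance principle, electrical power systems

## 1. Introduction

Grids with a large share of renewable generation need feedback control to keep their frequencies synchronized, and large batteries are natural actuators for this task. Negative imaginary (NI) systems theory (Lanzon and Petersen, 2008) suits the problem because a damped generator is NI from injected power to rotor angle. The nonlinear form of the theory (Ghallab et al., 2018) builds on the counterclockwise dynamics of Angeli (2006).

Shi et al. (2023) prove output consensus for NI node plants coupled by output strictly negative imaginary (OSNI) edge controllers with linear feedthrough. Chen et al. (2024a), henceforth CSPR, allow nonlinear feedthrough by means of a Lur'e-Postnikov function. Their main result, Theorem 3, places the strictness in the plants and admits static or dynamic NI controllers. Their Theorem 4, which reappears in Chen et al. (2024b), places the strictness in the controllers. More recently, Shi and Manchester (2026) treat static feedback as the gradient of a potential and prove single-loop stability by a short argument.

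The proof of Theorem 3 in CSPR infers from constant plant inputs that the controller states are constant. However, a signal circulating around a cycle is invisible to the plants. Such signals are familiar in agreement problems (Bürger and De Persis, 2013), and they can coexist with consensus (Boudourides, 2026). We show that with nonlinear NI controllers they can also prevent it.

This paper makes two contributions.

1. We give one short proof of the four general theorems of CSPR. Their Theorems 1, 2 and 4 are obtained in full. Their Theorem 3 is obtained when every cycle carries a static or OSNI controller. This covers all trees, and all graphs with static or OSNI controllers.
2. We show that this restriction is unavoidable. On any cycle there are controllers that meet all the hypotheses of their Theorem 3 and defeat its conclusion.

The Lyapunov function is that of CSPR, the closing sign comparison is that of Shi et al. (2023), and the limiting argument is LaSalle's. The simplification lies between these steps. One identity replaces the three aggregation lemmas of CSPR, static controllers need no separate treatment, and the single loop becomes a corollary. For OSNI plants, an observation about the leaves of a forest replaces the analysis of the controller states.

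Section 2 fixes definitions and recalls the invariance principle. Section 3 contains the consensus proof and the counterexample. Section 4 returns to power systems.

## 2. An Initial Convergence Result

### 2.1 Nonlinear NI Systems

We consider systems
$$
\dot x=f(x,u),\qquad y=h(x)+g(u),\qquad u,y\in\mathbb R^m, \tag{1}
$$
where $f$ is Lipschitz, $h$ is $C^1$, $f(0,0)=0$ and $h(0)=0$. We write $\dot h$ for the time derivative of $h(x(t))$. A *static* system has no state, and $h=0$.

**Definition 1.** System (1) is *NI* if there is a positive semidefinite $C^1$ storage function $V(x)$ such that $\dot V\le u^\top\dot h$ along all solutions. It is *OSNI* if $\dot V\le u^\top\dot h-\epsilon\|\dot h\|^2$ for some $\epsilon>0$.

A static system is OSNI with $V=0$. The following assumptions will be imposed on selected subsystems.

**Assumption 1.** The feedthrough has the form $g(u)=[g^1(u^1),\dots,g^m(u^m)]^\top$, is $C^1$, and satisfies $g(0)=0$.

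Thus $g=\nabla G$, where $G(u)=\sum_k\int_0^{u^k}g^k(s)\,ds$.

**Assumption 2.** On any time interval, $h(x)$ is constant exactly when $x$ is constant, and $h(x)\equiv0$ exactly when $x\equiv0$.

**Assumption 3.** On any time interval, a constant state forces a constant input, and $x\equiv0$ forces $u\equiv0$.

**Assumption 4.** There is $\gamma>0$ such that $\bar u^\top\bar y\le-\gamma\|\bar u\|^2$ whenever a solution has constant input $\bar u$ and constant output $\bar y$.

### 2.2 Limit Solutions

The next lemma is the invariance principle of LaSalle (1960). We include its proof for completeness.

**Lemma 1.** *Let $\dot z=F(z)$ be locally Lipschitz. Let $W$ be $C^1$ and positive definite near the origin, with $\dot W\le0$. Then every ball about the origin contains an open, forward invariant neighborhood $\mathcal D$ of the origin with the following property. If $\xi$ is a limit point, as $t\to\infty$, of a solution in $\mathcal D$, then $\xi\in\mathcal D$ and $W$ is constant along the solution starting at $\xi$.*

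*Proof.* Take a smaller closed ball $\mathcal B$ on which $W$ is positive definite, and put $\mathcal D=\{z\in\mathcal B: W(z)<\min_{\partial\mathcal B}W\}$. A solution starting in $\mathcal D$ cannot reach $\partial\mathcal B$. It therefore stays in $\mathcal D$ for all $t\ge0$, and $W(z(t))$ decreases to a limit $w$. If $z(t_k)\to\xi$ with $t_k\to\infty$, then $W(\xi)=w$, so $\xi\in\mathcal D$. By continuous dependence, the solution $\zeta$ starting at $\xi$ satisfies $W(\zeta(t))=\lim_kW(z(t_k+t))=w$. $\square$

We call $\zeta$ a *limit solution*.

## 3. Output Consensus of Networked NI Systems

### 3.1 The Networked System

**Network.** Let $\mathcal G$ be a connected graph with $N$ nodes and $L$ arbitrarily oriented edges. Let $Q\in\mathbb R^{N\times L}$ be its incidence matrix, and put $B=Q\otimes I_m$.

**Plants and Controllers.** Node $i$ carries an NI plant of the form (1) with $g=0$, whose data have the subscript $pi$. Edge $l$ carries an NI controller of the form (1) satisfying Assumption 1, whose data have the subscript $cl$. Each subsystem has a fixed storage function, and the term OSNI refers to that function. Capital letters denote stacked states, inputs and outputs.

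**Feedback Interconnection.** The loop is closed by
$$
U_p=BY_c,\qquad U_c=B^\top Y_p. \tag{2}
$$
The plants have no feedthrough, so this is a locally Lipschitz differential equation in $(X_p,X_c)$.

**Definition 2.** The network achieves *local output consensus* if $y_{pi}(t)-y_{pj}(t)\to0$ for all $i,j$ and all initial states in some open neighborhood of the origin.

The Lyapunov function of CSPR, grouped by nodes and edges, is
$$
W=\sum_iV_{pi}+\sum_l\big[V_{cl}-u_{cl}^\top h_{cl}-G_{cl}(u_{cl})\big]. \tag{3}
$$

**Assumption 5.** The function $W(X_p,X_c)$ is positive definite near the origin.

**Assumption 6.** If the plants are driven by $U_p=B\widehat U$ with $\widehat U$ constant, and $\widehat Y=B^\top Y_p$ is constant, then $\widehat U^\top\widehat Y\ge0$.

Our Assumptions 1–6 are, in order, Assumptions 1, 2, 3, 5, 7 and 8 of CSPR.

### 3.2 Main Results

**Theorem 1.** *In the setting of Section 3.1, let every controller satisfy Assumption 4, and let Assumptions 5 and 6 hold. Suppose that either*

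*(a) every plant is OSNI and satisfies Assumptions 2 and 3, and every cycle of $\mathcal G$ carries a static or OSNI controller; or*

*(b) every controller is OSNI and satisfies Assumptions 2 and 3.*

*Then the network achieves local output consensus.*

*Proof.* **Step 1.** The bracket in (3) has time derivative $\dot V_{cl}-u_{cl}^\top\dot h_{cl}-y_{cl}^\top\dot u_{cl}$. By (2), $Y_c^\top\dot U_c=U_p^\top\dot Y_p$. Therefore
$$
\dot W=\sum_i\big(\dot V_{pi}-u_{pi}^\top\dot h_{pi}\big)+\sum_l\big(\dot V_{cl}-u_{cl}^\top\dot h_{cl}\big). \tag{4}
$$
Every term is nonpositive, so Lemma 1 applies. Fix a limit solution. Along it every term of (4) vanishes, so $h$ is constant for each OSNI subsystem.

**Step 2.** We claim that $U_c$ and $Y_c$ are constant along this solution. In case (b), this is immediate from Assumptions 2 and 3.

In case (a), $Y_p$ is constant, and Assumptions 2 and 3 make $U_p$ constant. Hence $U_c=B^\top Y_p$ is constant, and so is the output of every static or OSNI controller. The edges with nonconstant output therefore form a forest. If there were any such edge, some node would meet exactly one of them. The input of that node would then be nonconstant, a contradiction.

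**Step 3.** Assumption 6, with $\widehat U=Y_c$ and $\widehat Y=U_c$, and Assumption 4 now give
$$
0\le Y_c^\top U_c\le-\sum_l\gamma_l\|u_{cl}\|^2. \tag{5}
$$
Thus $U_c=0$ at every limit point of every solution in $\mathcal D$. These solutions are bounded, so $U_c(t)\to0$. Since $\mathcal G$ is connected, all output differences tend to zero. $\square$

**Remark 1.** Case (b) contains Theorem 4 of CSPR, without their Assumptions 2 and 3 on the plants. Case (a) is their Theorem 3 with the cycle condition added and Assumption 2 on the controllers removed.

**Single Loop.** The loop $u_p=y_c$, $u_c=y_p$ is (2) with $N=L=1$ and $B=I_m$. The following corollary contains Theorems 1 and 2 of CSPR.

**Corollary 1.** *Consider the single loop under Assumption 5. Let the NI plant satisfy Assumptions 2 and 3, with $\bar u_p^\top\bar y_p\ge0$ at every steady state. Let the NI controller satisfy Assumptions 1 and 4, and also Assumption 2 if it is dynamic. Suppose that either the plant is OSNI, or the controller is OSNI and satisfies Assumptions 2 and 3. Then the origin is locally asymptotically stable.*

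*Proof.* By Assumption 2, the steady-state condition on the plant implies Assumption 6. Steps 1–3 apply, with the equality $y_c=u_p$ in place of the forest argument. Hence $y_p\equiv0$ on every limit solution. Assumptions 2 and 3 give $x_p\equiv0$ and $u_p\equiv0$. Then $h_c=u_p-g_c(y_p)\equiv0$, so $x_c\equiv0$ if the controller has a state. The origin is thus the only limit point, and Lemma 1 also gives Lyapunov stability. $\square$

### 3.3 Graphs with Cycles

We now show that the cycle condition cannot be removed. The idea is to let an undamped oscillation circulate around a cycle. One controller rectifies the oscillation into a constant bias, which holds the plant outputs apart. That controller is a time-rescaled Hamiltonian input-output system, in the sense of van der Schaft (2011).

**Theorem 2.** *Let $\mathcal G$ be a connected graph containing a cycle $\mathcal C$, and let $m=1$. There are OSNI plants and NI controllers, dynamic on $\mathcal C$ and static elsewhere, with the following properties.*

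*(i) All plants and dynamic controllers satisfy Assumptions 2 and 3, all controllers satisfy Assumptions 1 and 4, and Assumptions 5 and 6 hold.*

*(ii) Every neighborhood of the origin contains a periodic solution along which $U_c$ is a nonzero constant.*

*In particular, Theorem 3 of CSPR is false on $\mathcal G$.*

*Proof.* Reversing an edge, while changing the signs of its controller's input and output, preserves the closed loop and all the assumptions. We may therefore orient $\mathcal C$ head to tail, so that its indicator vector satisfies $Q\mathbf 1_{\mathcal C}=0$. Let edge $1$ belong to $\mathcal C$.

**Plants.** Take $\dot x=-x+u$, $y=x$ and $V=x^2/2$ at every node. Then $\dot V=u\dot y-\dot y^2$, and Assumptions 2 and 3 are clear. If $\widehat U$ and $\widehat Y=Q^\top X_p$ are constant, then $\widehat Y=Q^\top Q\widehat U$. This gives Assumption 6.

**Linear controllers.** Off $\mathcal C$, take $y=-u$. On $\mathcal C$, each controller has state $x=(q,p)$ and storage function $V=\|x\|^2/2$. On the edges $l\ne1$ of $\mathcal C$, take
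$$
\dot q=p,\qquad \dot p=u-q,\qquad y=q-2u .
$$
Here $h=q$ and $\dot V=u\dot h$. Constant $h$ forces $p=0$ and $u=q$, whence $y=-u$. Assumptions 1–4 follow.

**The controller on edge 1.** Choose a smooth $\phi$ with $\phi(0)=0$ and $0\le\phi'\le1$, such that $\phi'=1$ near $0$ and $\phi'=0$ on $[1/8,\infty)$. Choose a smooth $\rho(q,p,u)>0$ that equals $1/(1-u)$ near the origin and $1/\|(q,p,u)\|$ outside a ball. With $a=1-u\phi'(V)$, take
$$
\dot q=\rho\,ap,\qquad \dot p=\rho\,(u-aq),\qquad h=q+\phi(V),\qquad y=h-3u. \tag{6}
$$
The field $(ap,\,u-aq)$ and its derivative grow at most linearly, so the factor $\rho$ makes (6) globally Lipschitz. Direct differentiation gives $\dot V=\rho pu$ and $\dot h=\rho p$. Hence $\dot V=u\dot h$, and the controller is NI.

Put $\eta(q)=q+\phi(q^2/2)$. Since $\phi'(q^2/2)=0$ for $|q|\ge1/2$, we have $1/2\le\eta'\le3/2$. If $h$ is constant, then $p\equiv0$ and $h=\eta(q)$. So $q$ is constant, and it is zero when $h=0$. The equation $\dot p=0$ then gives $u=q/\eta'(q)$. This proves Assumptions 2 and 3. Moreover, $|h|\le\frac32|q|\le\frac94|u|$, so $uy\le-\frac34u^2$, which is Assumption 4.

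**Positivity of $W$.** On edge 1 we have $0\le\phi(V)\le\min\{V,1/8\}\le\|x\|/4$, so $|h|\le\frac54\|x\|$. On the other edges of $\mathcal C$ we have $|h|\le\|x\|$. With feedthrough $-\kappa u$, where $\kappa=3$ and $\kappa=2$ respectively, the bracket in (3) is
$$
V-uh+\tfrac{\kappa}{2}u^2\ \ge\ V-\frac{h^2}{2\kappa}\ \ge\ \tfrac15\|x\|^2 .
$$
Each static edge contributes $u^2/2\ge0$. Hence $W\ge\frac15\|(X_p,X_c)\|^2$, and (i) is proved.

**Periodic solutions.** Let $\mathbf e_1$ be the first unit vector of $\mathbb R^L$. For small $b>0$, put
$$
X_p=b\,(I+QQ^\top)^{-1}Q\mathbf e_1,\qquad v=Q^\top X_p. \tag{7}
$$
Then $v_1=\beta b$, where $\beta=(Q\mathbf e_1)^\top(I+QQ^\top)^{-1}Q\mathbf e_1>0$. Define $c$, $r>0$ and $A$ by
$$
c=\frac{v_1}{1-v_1},\qquad r^2=2b+4v_1-2c-c^2,\qquad A=(1+c)r .
$$
This is possible because $r^2=2(1+\beta)b+O(b^2)$.

Apply the constant input $U_c=v$. Near the origin, (6) reads $\dot q=p$, $\dot p=c-q$ and $h=q+V$. For small $b$, it therefore has the solution $(q,p)=(c+r\cos t,\,-r\sin t)$, whose output is
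$$
y_{c1}=c+\tfrac12c^2+\tfrac12r^2+A\cos t-3v_1=b-v_1+A\cos t .
$$
On each other edge $l$ of $\mathcal C$, the solution $(q,p)=(v_l+A\cos t,\,-A\sin t)$ has output $-v_l+A\cos t$. Altogether,
$$
Y_c=-v+b\,\mathbf e_1+(A\cos t)\,\mathbf 1_{\mathcal C}.
$$
By (7) and $Q\mathbf 1_{\mathcal C}=0$, we get $U_p=QY_c=-QQ^\top X_p+bQ\mathbf e_1=X_p$. The plants thus remain at rest at $X_p$ and return the input $U_c=v$. This is a periodic closed-loop solution of size $O(\sqrt b)$ with $v_1>0$, which proves (ii). $\square$

Theorems 1(a) and 2 together are sharp. Suppose that arbitrary dynamic NI controllers are allowed on a given set of edges, and the other controllers are static or OSNI. Then the hypotheses of Theorem 3 of CSPR guarantee local output consensus if and only if that set contains no cycle.

**Restricted Controllers.** Assumption 4 says nothing about solutions whose output oscillates. One could strengthen it to require that outputs settle under constant inputs. The original conclusion then holds on every connected graph, as it does for controllers with linear dynamics.

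**Proposition 1.** *The cycle condition in Theorem 1(a) may be dropped if each controller has one of the following properties:*

*(i) its output converges along every bounded solution with constant input;*

*(ii) $f_{cl}$ and $h_{cl}$ are linear.*

*Proof.* Along a limit solution, $U_p$ and $U_c$ are constant, as in Step 2, and all states are bounded. Choose $T_k\to\infty$ such that the averages of $X_c$ and $Y_c$ over $[0,T_k]$ converge, to $\bar X_c$ and $\bar Y_c$ respectively. Since $B\bar Y_c=U_p$, Assumption 6 applies with $\widehat U=\bar Y_c$ and $\widehat Y=U_c$.

Each $\bar y_{cl}$ is a constant output for the constant input $u_{cl}$. In case (i), start the controller at a limit point of $x_{cl}(t)$ and use continuous dependence. In case (ii), start it at $\bar x_{cl}$, noting that
$$
f_{cl}(\bar x_{cl},u_{cl})=\lim_k\frac{x_{cl}(T_k)-x_{cl}(0)}{T_k}=0 .
$$
Hence (5) holds with $\bar Y_c$ in place of $Y_c$, and Step 3 finishes the proof. $\square$

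## 4. Application to Power Transmission Systems

### 4.1 Network Model

We use the lossless, constant-voltage model of CSPR. Let $y_{pi}$ be the deviation of rotor angle $i$ from its equilibrium value, and let $\nu_i=\dot y_{pi}$ be the frequency deviation. The plants are
$$
M_i\dot\nu_i+D_i\nu_i=u_{pi},\qquad M_i,D_i>0 .
$$
An ordinary line, with capacity $P_l>0$ and equilibrium angle difference $\bar\psi_l$, acts as the static controller
$$
y_{cl}=P_l\big(\sin\bar\psi_l-\sin(u_{cl}+\bar\psi_l)\big).
$$
A battery-controlled line acts as
$$
\tau\dot x_{cl}=-x_{cl}+K_1u_{cl},\qquad y_{cl}=x_{cl}-K_2u_{cl},
$$
where $\tau>0$ and $K_2>K_1>0$.

### 4.2 Consensus with and without Batteries

Theorem 1 does not apply verbatim. The function $W$ is unchanged by a common shift of all angles, and the sine law satisfies Assumption 4 only for small inputs. The proof nevertheless carries over in angle differences, as is usual for energy functions in power systems (Bergen and Hill, 1981).

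**Theorem 3.** *Let any set of lines be battery-controlled, and suppose that $|\bar\psi_l|<\pi/2$ on the other lines. Then the network achieves local output consensus. Moreover, $\nu_i(t)\to0$ for every $i$ and all sufficiently small initial states.*

*Proof.* The closed loop is an autonomous system in $z=(\nu,U_c,X_c)$, where $U_c$ lies in the range of $Q^\top$. Take $V_{pi}=M_i\nu_i^2/2$, and take $V_{cl}=x_{cl}^2/(2K_1)$ on battery-controlled lines. These subsystems are OSNI, with $\epsilon=D_i$ and $\epsilon=\tau/K_1$ respectively.

On an ordinary line, $u_{cl}y_{cl}<0$ for small $u_{cl}\ne0$, and hence $-G_{cl}(u_{cl})>0$. On a battery-controlled line, the bracket in (3) is a positive definite quadratic form in $(x_{cl},u_{cl})$, because $K_2>K_1$. Thus $W$ is positive definite near $z=0$.

By (4) and Lemma 1, every limit solution has $\nu\equiv0$ and $\dot X_c\equiv0$. Hence $QY_c=U_p=0$, and so $U_c^\top Y_c=0$. On battery-controlled lines, $x_{cl}=K_1u_{cl}$ and $y_{cl}=(K_1-K_2)u_{cl}$. For $\mathcal D$ small enough, every term $u_{cl}y_{cl}$ is therefore negative unless $u_{cl}=0$. It follows that $U_c=0$ and $X_c=0$. The only limit point is $z=0$, so $z(t)\to0$. $\square$

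The cases of no battery-controlled line and of one such line are those treated in Theorems 5 and 6 of CSPR.

## 5. Conclusion

A single dissipation identity and the invariance principle yield the single-loop theorems of CSPR, their consensus theorem for OSNI controllers, and a corrected form of their main theorem. The correction requires a static or OSNI controller on every cycle, and without it the theorem is false. The power-system conclusions hold near equilibria whose angle differences are smaller than $\pi/2$ in magnitude. It remains to characterize the nonlinear undamped controllers that can share a cycle without preventing consensus.
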